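\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\dd{{\rm d}}

\begin{document}
\title{Log-Concave Fluctuations for Exclusion Processes with Monge Rates
and for KPZ Growth from Concave Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that several families of fluctuation laws in the
Kardar-Parisi-Zhang (KPZ) class have log-concave densities. For the
totally asymmetric simple exclusion process with step initial condition,
this holds for the hopping times whenever the rates form a Monge array.
It persists when the last passage paths are confined to a ladder-shaped
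region such as a strip. For the KPZ equation and the KPZ fixed point, it
holds for the height at any space-time point whenever the initial profile
is concave. A Brownian motion of any variance may be added if the profile
is supported on one side of the origin. For the fixed point observed at
the origin, a two-sided Brownian motion may be added to an even concave
profile, which covers the Baik-Rains and Chhita-Ferrari-Spohn
distributions. Examples show that the Monge, concavity and symmetry
assumptions cannot simply be dropped.
\end{abstract}

[Keywords: exclusion process, KPZ equation, KPZ fixed point, log-concavity]

\newpage

The totally asymmetric simple exclusion process (TASEP) is the basic
example of the KPZ universality class. Much of what is known about its
fluctuations goes back to Johansson's formula \cite{Jo}, which identifies
a hopping time for the step initial condition with the largest eigenvalue
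of the Laguerre unitary ensemble. Nagao and Sasamoto \cite{NS} carried this
formula over to arbitrary initial configurations by modifying the ensemble.
Matetski, Quastel and Remenik \cite{MQR} later found the scaling limit for
general initial profiles, the KPZ fixed point.

An eigenvalue formula also controls the shape of a distribution. The joint
density of the ordered eigenvalues is log-concave, and so are its marginals.
In this way Baslingker and Krishnapur \cite{BK} proved that the Tracy-Widom
laws and the finite-dimensional laws of the Airy$_2$ process are
log-concave, after a partial result in \cite{BLS}. Related recent work treats
longest increasing subsequences \cite{Li} and half-space line ensembles
\cite{HY}.

This argument does not reach general initial conditions. The modified
ensembles of \cite{NS} are in general signed measures, and the Fredholm
determinants of \cite{MQR} do not even reveal whether a density has a single
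peak. For general inhomogeneous hopping rates, or for a Brownian initial
profile of general variance, we know of no exact formula at all.

We prove log-concavity in two such settings. Theorem \ref{monge} treats the
step initial condition with Monge hopping rates, in any ladder-shaped region.
Theorem \ref{kpz} treats the KPZ equation and the KPZ fixed point with any
concave initial profile, and with Brownian perturbations under a support
or symmetry condition. To our knowledge both results are new outside the
cases given by Coulomb gases and similar explicit log-concave densities.

The method is to choose coordinates in which the observable is linear.
They come from the Robinson-Schensted-Knuth (RSK) correspondence and from
Pitman's transform. The point is that suitable components of the
\emph{inverse} maps are concave functions. A perturbation that destroys
solvability then still preserves log-concavity, provided it has the right
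sign. The transformations themselves are classical. The link between RSK
and the octahedron recurrence appears in \cite{DK}. The theorem of Speyer
\cite{Sp} that we use was applied to random matrices, for a different
purpose, by Narayanan, Sheffield and Tao \cite{NST}.

We call a random vector log-concave if it has a log-concave density on some
affine subspace. Thus a non-constant log-concave real variable has a
log-concave density. We use the following facts freely \cite{Pr,Bo}.
Log-concave laws are preserved by affine maps, by independent products,
by reweighting with a log-concave function, and by weak limits. Marginals
of log-concave functions are log-concave.

Consider TASEP in which particle $i\in\N=\{1,2,\ldots\}$ starts at site $1-i$
and makes its $j$th hop at rate $r_{ij}>0$. Let $w_{ij}$ be independent
exponential variables of rates $r_{ij}$. The time of this hop is the last
passage time
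\begin{equation}
 G(i,j)=\max_{\pi}\sum_{v\in\pi}w_v ,
\end{equation}
where $\pi$ runs over lattice paths from $(1,1)$ to $(i,j)$ with steps
$(1,0)$ and $(0,1)$. A \emph{ladder} is a set
\begin{equation}
 S=\{(i,j)\in\N^2:\ l_i\le j\le u_i\},
\end{equation}
where $l_i\in\N$ and $u_i\in\N\cup\{\infty\}$ are nondecreasing, $l_1=1$ and
$l_{i+1}\le u_i$. For $v\in S$ we write $G_S(v)$ for the maximum over
paths that stay in $S$. The rates form a \emph{Monge array} if
\begin{equation}
\label{M}
 r_{ij}+r_{i+1,j+1}\le r_{i+1,j}+r_{i,j+1}\qquad (i,j\ge1).
\end{equation}
Equality everywhere gives the solvable rates $r_{ij}=a_i+b_j$.

We recall RSK in the form of local rules \cite{Pak,Kr}. Attach to each cell
a sequence $\lambda(i,j)=(\lambda_1,\lambda_2,\ldots)$, equal to zero if
$i=0$ or $j=0$. Writing $\lambda,\mu,\nu,\rho$ for the sequences at $(i,j)$,
$(i-1,j)$, $(i,j-1)$, $(i-1,j-1)$, put
\begin{align}
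\label{rule}
 \lambda_1&=w_{ij}+\max(\mu_1,\nu_1),\notag\\
 \lambda_{k+1}&=\max(\mu_{k+1},\nu_{k+1})+\min(\mu_k,\nu_k)-\rho_k
 \qquad(k\ge1).
\end{align}
In particular $\lambda_1(i,j)=G(i,j)$.

Let $D\subset\N^2$ be a finite Young diagram. Its rim $\partial D$ is the set
of $(i,j)\in D$ with $(i+1,j+1)\notin D$. It is a lattice path that meets
each diagonal of $D$ once. Let $\mathcal K_D$ be the convex cone of
nonnegative arrays $\Lambda=(\lambda(v))_{v\in\partial D}$ such that
$\lambda_k(i,j)=0$ for $k>\min(i,j)$ and
\begin{equation}
\label{inter}
 \lambda_1(v)\ge\lambda_1(u)\ge\lambda_2(v)\ge\lambda_2(u)\ge\cdots
\end{equation}
whenever $u,v\in\partial D$ and $v-u$ is $(1,0)$ or $(0,1)$.

\begin{lemma}
\label{rsk}
The map $w\mapsto\Lambda$ is a bijection from $[0,\infty)^D$ onto
$\mathcal K_D$ that preserves Lebesgue measure. For every $(i,j)\in D$,
the rectangle sum
\begin{equation}
 R(i,j)=\sum_{a\le i,\ b\le j}w_{ab}
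\end{equation}
is a concave function of $\Lambda$. It is linear if $(i,j)\in\partial D$.
\end{lemma}

\noindent
{\bf Proof.}
The first assertion is standard, and follows by adding one corner cell
$(i,j)$ at a time. This replaces $\rho$ by $\lambda$ on the rim. Given $\mu$
and $\nu$, the constraints on $\rho$ are
\begin{equation}
 \max(\mu_{k+1},\nu_{k+1})\le\rho_k\le\min(\mu_k,\nu_k).
\end{equation}
The constraints on $\lambda$ are that $\lambda_{k+1}$ lies in the same
interval and that $\lambda_1\ge\max(\mu_1,\nu_1)$. The interval is $\{0\}$
for $k\ge\min(i,j)$. The rule (\ref{rule}) reflects each interval and
translates $w_{ij}$, so it is a measure-preserving bijection.

For the second assertion set $\tau_k(i,j)=\sum_{l>k}\lambda_l(i,j)$ for
$k\ge0$. Adding all the equations (\ref{rule}) gives
\begin{equation}
 \tau_0(i,j)-\tau_0(i-1,j)-\tau_0(i,j-1)+\tau_0(i-1,j-1)=w_{ij}.
\end{equation}
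Hence $\tau_0=R$, which settles the case $(i,j)\in\partial D$. Adding only
the equations for $\lambda_{k+2},\lambda_{k+3},\ldots$ at the cell
$(i+1,j+1)$ gives
\begin{align}
\label{trop}
 &\tau_k(i,j)+\tau_{k+1}(i+1,j+1)\notag\\
 &\quad=\min\bigl\{\tau_k(i+1,j)+\tau_{k+1}(i,j+1),\
 \tau_k(i,j+1)+\tau_{k+1}(i+1,j)\bigr\}.
\end{align}
For $(i,j)\in D\setminus\partial D$, finitely many applications of
(\ref{trop}) express $\tau_k(i,j)$ through the values on the rim.

In the coordinates $(n,x,y)=(-i-j,\,i-k,\,j-k)$, equation (\ref{trop}) is the
$(\min,+)$ form of the octahedron recurrence
\begin{align}
\label{oct}
 \phi(n,x,y)\,\phi(n-2,x,y)
 &=\phi(n-1,x+1,y)\,\phi(n-1,x-1,y)\notag\\
 &\quad+\phi(n-1,x,y+1)\,\phi(n-1,x,y-1).
\end{align}
Speyer's theorem \cite{Sp} gives the following. Let $\eta:\Z^2\to\Z$ be
bounded, with $\eta(x,y)\equiv x+y \pmod 2$, and with values at neighbouring
points differing by exactly one. Then for $n>\eta(x,y)$ and
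$n\equiv x+y\pmod 2$, the solution $\phi(n,x,y)$ of (\ref{oct}) is a Laurent
polynomial with positive coefficients in the initial values
$\phi(\eta(x',y'),x',y')$.

We take for $\eta(x,y)$ the value of $-i-j$ at the rim cell with $i-j=x-y$.
On the diagonals that miss $D$ we continue $\eta$ as a bounded zigzag
function of $x-y$. These diagonals, and the points with $k<0$, are never
reached by the recursion. Give the rim points the initial values
$\phi={\rm e}^{-\tau/\epsilon}$ and let $\epsilon\downarrow0$. By induction
along (\ref{oct}), $-\epsilon\log\phi$ converges to the solution $\tau$ of
(\ref{trop}). By Speyer's theorem the same limit is a minimum of finitely
many fixed linear forms in the rim values, one for each Laurent monomial.
So every $\tau_k(i,j)$ is concave in $\Lambda$.
\qed

\medskip
This gives the first main result.

\begin{theorem}
\label{monge}
Suppose that the rates satisfy (\ref{M}). Let $S$ be a ladder, and let
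$v_1,\ldots,v_p\in S$ be cells none of which strictly exceeds another in both
coordinates. Then $(G_S(v_1),\ldots,G_S(v_p))$ is log-concave. In particular
$G_S(v)$ has a log-concave density for every $v\in S$.
\end{theorem}

\noindent
{\bf Proof.}
First let $S=\N^2$, and let $D$ be the smallest Young diagram containing
$v_1,\ldots,v_p$. These cells lie on $\partial D$. By Lemma \ref{rsk},
the density of $\Lambda$ on $\mathcal K_D$ is proportional to
$\exp(-\sum_D r_{ij}w_{ij})$. Let $\tilde r$ equal $r$ on $D$ and zero
elsewhere. Summation by parts gives
\begin{equation}
\label{energy}
 \sum_{D}r_{ij}w_{ij}
 =\sum_{D}\bigl(\tilde r_{ij}+\tilde r_{i+1,j+1}
 -\tilde r_{i+1,j}-\tilde r_{i,j+1}\bigr)R(i,j).
\end{equation}
The terms on the rim are linear in $\Lambda$. In every other term the
coefficient is nonpositive by (\ref{M}), and $R(i,j)$ is concave. So
(\ref{energy}) is convex and $\Lambda$ is log-concave. The variables
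$G(v_q)=\lambda_1(v_q)$ are among its coordinates.

For a general ladder put $d_{ij}=(j-u_i)_++(l_i-j)_+$. This array is
nonnegative and vanishes exactly on $S$. It satisfies (\ref{M}), because
\begin{equation}
 d_{i,j+1}-d_{ij}={\bf 1}_{j\ge u_i}-{\bf 1}_{j<l_i}
\end{equation}
is nonincreasing in $i$. Apply the first part to the rates $r+Kd$ and let
$K\to\infty$. The weights outside $S$ tend to zero. Any two comparable cells
of $S$ are joined by a path in $S$, since $l_{i+1}\le u_i$. Hence the cells
of $S$ visited by an arbitrary path to $v_q$ all lie on a path to $v_q$
inside $S$. The unrestricted passage times therefore converge jointly to
the $G_S(v_q)$. Finally $G_S(v)\ge w_{11}$ is not constant.
\qed

\medskip
For unit rates and a rectangular $D$, the sequence at the corner of $D$ is
Johansson's Laguerre ensemble. Thus Monge rates modify that ensemble by a
convex interaction. One example is $r_{ij}=a_i+\varphi(j-i)$ with $\varphi$
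convex, which describes particles of arbitrary speeds in a spatially
inhomogeneous medium. Another is the strip $S=\{0\le j-i\le L\}$ with
$L\ge2$ and $r_{ij}=\varphi(j-i)$. It shows that the entry and exit times
of the initially empty open TASEP on $L$ sites have log-concave densities
if the bulk rate is $1$ and both boundary rates are at least $1$.

We turn to other initial conditions. Now the observable is a maximum over
endpoints, and it is no longer linear in $\Lambda$. We therefore make a
second change of variables, acting only on the top line $\lambda_1$. It is a
discrete form of the transforms of Pitman \cite{Pi} and of Matsumoto and Yor
\cite{MY}, closely related to the two-row case of geometric RSK \cite{COSZ}.

\begin{lemma}
\label{pitman}
Let $a\oplus b$ denote either $\log({\rm e}^a+{\rm e}^b)$ or $\max(a,b)$.
For $z\in\R^n$ with $n\ge2$, put
\begin{equation}
 m_k=z_1\oplus\cdots\oplus z_k,\qquad y_k=z_k-m_{k-1}-m_k\quad(k\ge2).
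\end{equation}
Then $z\mapsto\xi=(y_2,\ldots,y_n,m_n)$ is a bijection of $\R^n$ that
preserves Lebesgue measure. Each $z_k$ is a concave function of $\xi$, and
\begin{equation}
 \mathcal E(z)=\sum_{k=1}^{n-1}(z_k\oplus z_{k+1})-\sum_{k=2}^{n-1}z_k
\end{equation}
is a convex function of $\xi$.
\end{lemma}

\noindent
{\bf Proof.}
The map is the composition of the steps $(m_{k-1},z_k)\mapsto(y_k,m_k)$ for
$k=2,\ldots,n$. Each step consists of the three shears
\begin{equation}
 \delta=z_k-m_{k-1},\qquad m_k=m_{k-1}+(0\oplus\delta),\qquad y_k=\delta-m_k .
\end{equation}
This proves the first claim.

For the first choice of $\oplus$ we have
${\rm e}^{y_k}={\rm e}^{-m_{k-1}}-{\rm e}^{-m_k}$. Summing these relations gives
\begin{align}
\label{inv}
 -m_k&=(-m_n)\oplus y_{k+1}\oplus\cdots\oplus y_n,\\
\label{pair}
 y_k\oplus y_{k+1}&=(z_k\oplus z_{k+1})-m_{k-1}-m_{k+1}.
\end{align}
Replacing $z$ by $z/\epsilon$ and letting $\epsilon\downarrow0$ gives the
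same identities for the maximum. By (\ref{inv}) each $m_k$ is concave in
$\xi$. Hence so are $z_1=m_1$ and $z_k=y_k+m_{k-1}+m_k$. By (\ref{pair}), for
$2\le k\le n-1$,
\begin{equation}
 (z_k\oplus z_{k+1})-z_k=\bigl(0\oplus(y_{k+1}-y_k)\bigr)+m_{k+1}-m_k .
\end{equation}
Summing over $k$ and adding $z_1\oplus z_2=m_2$, we obtain
\begin{equation}
 \mathcal E=m_n+\sum_{k=2}^{n-1}\bigl(0\oplus(y_{k+1}-y_k)\bigr),
\end{equation}
which is convex.
\qed

\medskip
A first application concerns one of the finite systems covered by the
formula of \cite{NS}.

\begin{proposition}
\label{alt}
In TASEP with unit rates and $N$ particles started at $2,4,\ldots,2N$, the
time $T$ of the $M$th hop of the leftmost particle has a log-concave density.
\end{proposition}

\noindent
{\bf Proof.}
Label the particles from the left. Hop $l$ of particle $i$ must wait for
hop $l-1$ of particles $i$ and $i+1$. Assign it the cell $(i,M+2-i-l)$.
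With $n=\min(M,N)$ we obtain
\begin{equation}
 T=\max_{1\le k\le n}G(c_k),\qquad c_k=(k,M+1-k).
\end{equation}
For $n=1$ this is a gamma variable, so let $n\ge2$. Let $D$ be the diagram
with corners $c_k$, and let $b_k=(k,M-k)$ be the rim cell between $c_k$ and
$c_{k+1}$. In the array $\Lambda$ write
\begin{equation}
 \lambda_1(c_k)=z_k,\qquad \lambda_1(b_k)=\min(z_k,z_{k+1})-e_k ,
\end{equation}
and replace $z$ by the coordinates $\xi$ of Lemma \ref{pitman} with
$\oplus=\max$. This preserves Lebesgue measure.

Each $\lambda_1(c_k)$ and $\lambda_1(b_k)$ is concave in $(\xi,e)$. Apart
from $e_k\ge0$, the constraints of $\mathcal K_D$ bound these entries only
from below, by other coordinates or by zero. So the new domain is convex.
The total weight is
\begin{equation}
 \sum_D w_{ij}=\sum_{k=1}^nR(c_k)-\sum_{k=1}^{n-1}R(b_k).
\end{equation}
It equals $\mathcal E(z)+\sum_k e_k$ plus a linear function of the remaining
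entries, and so it is convex. The new coordinates are therefore jointly
log-concave, and $T=m_n$ is one of them.
\qed

\medskip
This proof used only that the lower lines push the top line upward. For
Brownian lines, a concave initial profile acts as one more upward force.
The next statement is designed to exploit this.

\begin{proposition}
\label{brown}
Let $0=s_0<s_1<\cdots<s_p$ and $\beta>0$. Let $U$ and $\omega$ be independent
standard Brownian motions on $[0,s_p]$, with values in $\R$ and $\R^d$.
Let $\Phi(U,\omega)>0$ be a log-concave functional, continuous in the uniform
norm, with $\E\Phi<\infty$. Suppose that
\begin{equation}
\label{mono}
 \Phi(U,\omega)\le\Phi(U',\omega)\quad
 \text{if $U\le U'$ and $U(s_j)=U'(s_j)$ for all $j$.}
\end{equation}
Then, under the law reweighted by $\Phi$, the vector
\begin{equation}
\label{vec}
 \Bigl(\log\int_{s_{j-1}}^{s_j}{\rm e}^{\beta U(s)}\dd s,\ \ U(s_j),\ \
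 \omega(s_j)\Bigr)_{1\le j\le p}
\end{equation}
is log-concave.
\end{proposition}

\noindent
{\bf Proof.}
We first approximate Brownian motion on an interval $[0,\ell]$. Put
$\theta=2n/(\beta^2\ell)$, and let $\gamma_k,\gamma_k'$ be independent gamma
variables of shape $\theta$ and mean $1$. Define a walk by $z_0=0$ and
\begin{equation}
 z_1=-\log\gamma_0,\quad
 z_{k+1}-z_k=\log\frac{\gamma_k'}{\gamma_k}\ \ (1\le k<n),\quad
 z_{n+1}-z_n=\log\gamma_n'.
\end{equation}
Each middle increment has density proportional to
${\rm e}^{\theta(z_k+z_{k+1})}({\rm e}^{z_k}+{\rm e}^{z_{k+1}})^{-2\theta}$.
So the density of $(z_1,\ldots,z_{n+1})$ is proportional to
\begin{equation}
\label{walk}
 \exp\bigl[\theta\bigl(z_{n+1}-{\rm e}^{-z_1}-{\rm e}^{z_{n+1}-z_n}
 -2\mathcal E(z_1,\ldots,z_n)\bigr)\bigr],
\end{equation}
with the first choice of $\oplus$. By Lemma \ref{pitman}, the functions
${\rm e}^{-z_1}$, ${\rm e}^{z_{n+1}-z_n}$ and $\mathcal E$ are convex in
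$(\xi,z_{n+1})$. Hence $(\xi,z_{n+1})$ is log-concave.

Let $U_n$ interpolate linearly the values $z_k/\beta$ at the times
$k\ell/(n+1)$. Each $U_n(s)$ is concave in $(\xi,z_{n+1})$, and $U_n(\ell)$
is linear. The middle increments are symmetric, with variance asymptotic to
$2/\theta=\beta^2\ell/n$ and fourth moment $O(n^{-2})$. The first and last
increments tend to zero in probability. By Donsker's theorem $U_n$ converges
in law to standard Brownian motion. Moreover
\begin{equation}
\label{riemann}
 m_n+\log\frac{\ell}{n}-\log\int_0^\ell{\rm e}^{\beta U_n(s)}\dd s\to0
\end{equation}
in probability, since $(\ell/n){\rm e}^{m_n}$ is a Riemann sum for the integral.

Now concatenate independent walks of this kind on the intervals
$[s_{j-1},s_j]$, and call the result $U_n$ again. Let $\omega_n$ be the linear
interpolation of $\omega$ on the same mesh. Let $\zeta$ collect the
coordinates $(\xi,z_{n+1})$ of all the walks and the values of $\omega$ on
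the mesh. It is a finite-dimensional log-concave vector. The path $U_n$ is
pointwise concave in $\zeta$, while $U_n(s_j)$ and $\omega_n$ are linear.
So for $0<a<1$,
\begin{equation}
 U_n[a\zeta+(1-a)\zeta']\ \ge\ aU_n[\zeta]+(1-a)U_n[\zeta'],
\end{equation}
with equality at every $s_j$. By (\ref{mono}) and the log-concavity of
$\Phi$, the function $\Phi(U_n,\omega_n)$ is log-concave in $\zeta$. The same
is true of $\min(\Phi,K)$ for $K>0$.

Thus $\zeta$ stays log-concave after reweighting by $\min(\Phi,K)$. By
(\ref{riemann}), the vector (\ref{vec}) formed from $(U_n,\omega_n)$ is an
affine function of $\zeta$, up to an error that tends to zero in
probability. Since $\min(\Phi,K)$ is bounded and continuous, we may let
$n\to\infty$. Letting $K\to\infty$ finishes the proof.
\qed

\medskip
We apply this to the Cole-Hopf solution of the KPZ equation
\begin{equation}
 \partial_th=\tfrac12\partial_x^2h+\tfrac12(\partial_xh)^2+\dot{\mathcal W},
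\end{equation}
where $\dot{\mathcal W}$ is space-time white noise, and to the KPZ fixed point
$\mathfrak h$. For an initial profile $h_0$ independent of the dynamics,
the one-point laws are given by \cite{CH16,MQR}
\begin{align}
\label{conv}
 h(t,x)&\overset{d}{=}\log\int{\rm e}^{H_t(y-x)+h_0(y)}\dd y,\\
\label{var}
 \mathfrak h(t,x)&\overset{d}{=}\sup_y\bigl\{t^{1/3}
 \mathcal A(t^{-2/3}(y-x))+h_0(y)\bigr\}.
\end{align}
Here $H_t$ is the narrow wedge solution of the KPZ equation, and
$\mathcal A(y)+y^2$ is the Airy$_2$ process. Both are independent of $h_0$.

We need two known facts about the O'Connell-Yor partition function
\begin{equation}
 \mathcal Z_N(x)=\int_{0=t_0<t_1<\cdots<t_N=x}
 \exp\Bigl(\sum_{i=1}^N\bigl(W_i(t_i)-W_i(t_{i-1})\bigr)\Bigr)
 \dd t_1\cdots\dd t_{N-1},
\end{equation}
where the $W_i$ are independent standard Brownian motions. Convergence of
processes will mean convergence in law, uniformly on compact sets.

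The first fact is due to O'Connell \cite[Theorem 3.1 and Section 8]{OC}.
For $q\in\R^N$ let
\begin{equation}
\label{giv}
 \psi(q)=\int\exp\Bigl(-\sum_{1\le i\le k<N}
 \bigl({\rm e}^{T_{k,i}-T_{k+1,i}}+{\rm e}^{T_{k+1,i+1}-T_{k,i}}\bigr)\Bigr)
 \prod_{1\le i\le k<N}\dd T_{k,i},
\end{equation}
where $T_{N,i}=q_i$. The Whittaker diffusion $X$ started at $q$ has, on
$[0,T]$, the density
\begin{equation}
\label{whit}
 \frac{\psi(X(T))}{\psi(q)}
 \exp\Bigl(-\sum_{i=1}^{N-1}\int_0^T{\rm e}^{X_{i+1}(s)-X_i(s)}\dd s\Bigr)
\end{equation}
with respect to standard Brownian motion in $\R^N$ started at $q$. If
$q_i=K(i-\frac{N+1}{2})$ and $K\to\infty$, then $X_1$ converges to
$\log\mathcal Z_N$ on $(0,\infty)$. Note that $\psi$ is log-concave, by
(\ref{giv}).

The second fact is that $H_t$ and $\mathcal A$ are limits of processes
\begin{equation}
\label{affine}
 y\mapsto a\log\mathcal Z_N(by+c)+c'y+c'',\qquad a,b>0.
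\end{equation}
For $H_t$ this is the intermediate disorder limit \cite{CH16,Ni}. For
$\mathcal A$, Laplace's method shows that
$\epsilon\log\mathcal Z_N(x/\epsilon^2)$ converges to the Brownian last passage
time as $\epsilon\downarrow0$. The scaling limit of the latter is $\mathcal A$
\cite{CH14}, \cite[Theorem 2.1]{DOV}.

We can now prove the second main result.

\begin{theorem}
\label{kpz}
Let $f:\R\to[-\infty,\infty)$ be concave, upper semicontinuous, and finite on
some open interval. Let $B$ be a standard two-sided Brownian motion with
$B(0)=0$, and take $h_0=f+\sigma B$ with $\sigma\ge0$. Let $t>0$.

\noindent
(i) If $\sigma=0$, then $h(t,x)$ and $\mathfrak h(t,x)$ have log-concave
densities for every $x$.

\noindent
(ii) If $f=-\infty$ on $(0,\infty)$ or on $(-\infty,0)$, the same holds for
every $\sigma$.

\noindent
(iii) If $f$ is even, then $\mathfrak h(t,0)$ has a log-concave density for
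every $\sigma$.
\end{theorem}

\noindent
{\bf Proof.}
Say that a random continuous function $H$ on an open interval has property
(P) if the vector
\begin{equation}
\label{P}
 L_j=\frac1\beta\log\int_{x_{j-1}}^{x_j}
 {\rm e}^{\beta(H(y)+f_j(y)+\sigma\tilde B(y))}\dd y,\qquad 1\le j\le p,
\end{equation}
is always log-concave. Here $\beta>0$ and $\sigma\ge0$ are arbitrary,
$x_0<\cdots<x_p$ are points of the interval, $f_j$ is continuous and concave
on $[x_{j-1},x_j]$, and $\tilde B$ is an independent two-sided Brownian motion
that vanishes at a chosen point $x_*\in\{x_0,\ldots,x_p\}$. Property (P) is
preserved by rescalings of the form (\ref{affine}) and by limits. Letting
$\beta\to\infty$, it implies the same statement with $L_j$ replaced by the
maximum of $H+f_j+\sigma\tilde B$ over $[x_{j-1},x_j]$.

We show that the first coordinate $X_1$ of the Whittaker diffusion has
property (P) on $(0,\infty)$. By uniform approximation we may assume that
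the $f_j$ are smooth. Put $T=x_p$. Let $g$ be the continuous function on
$[0,T]$ that vanishes on $[0,x_0]$ and has derivative $f_j'$ on
$(x_{j-1},x_j)$. Write $X_i=q_i+W_i$ and $\tilde B=W_0-W_0(x_*)$. Then
$(W_0,\ldots,W_N)$ is a standard Brownian motion reweighted by (\ref{whit}).
With $\kappa=\sqrt{1+\sigma^2}$, set
\begin{equation}
 U=\frac{W_1+\sigma W_0+g}{\kappa},\qquad V=\frac{\sigma W_1-W_0}{\kappa},
\end{equation}
so that
\begin{equation}
\label{back}
 W_1=\frac{U+\sigma V}{\kappa}-\frac{g}{\kappa^2},\qquad
 W_0=\frac{\sigma U-V}{\kappa}-\frac{\sigma g}{\kappa^2}.
\end{equation}
Let $\omega=(V,W_2,\ldots,W_N)$. By rotation invariance and the Cameron-Martin
formula, $(U,\omega)$ is a standard Brownian motion reweighted by the product
$\Phi$ of (\ref{whit}) and
\begin{equation}
\label{cm}
 \exp\Bigl[\frac1\kappa\sum_{j=1}^p\Bigl(\bigl[f_j'U\bigr]_{x_{j-1}}^{x_j}
 -\int_{x_{j-1}}^{x_j}f_j''(s)U(s)\,\dd s\Bigr)\Bigr].
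\end{equation}

Since $X$ is an affine function of $(U,\omega)$, the functional $\Phi$ is
positive, continuous and log-concave. It is integrable because it is
proportional to a probability density. Suppose that $U$ is raised, with
$\omega$ and the values of $U$ at $0,x_0,\ldots,x_p$ held fixed. Then
(\ref{cm}) does not decrease, because $f_j''\le0$. By (\ref{back}), $X_1$ is
raised, while $X_2,\ldots,X_N$ and $X(T)$ do not change. So (\ref{whit}) does
not decrease either. Proposition \ref{brown} therefore applies, with the
division points $0,x_0,\ldots,x_p$ and with $\beta\kappa$ in place of $\beta$.

On $[x_{j-1},x_j]$ we have
\begin{equation}
 X_1+f_j+\sigma\tilde B=\kappa U-\sigma W_0(x_*)+\text{const},
\end{equation}
and $W_0(x_*)$ is an affine function of $U(x_*)$ and $V(x_*)$. So
$(L_1,\ldots,L_p)$ is an affine image of the vector (\ref{vec}). This proves
(P) for $X_1$. By the two facts recalled above, (P) passes first to
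$\log\mathcal Z_N$, and then to $H_t$ and $\mathcal A$.

Since $f$ is bounded above by an affine function, (\ref{conv}) and (\ref{var})
are almost surely finite. They are the limits of the same expressions
restricted to compact intervals $[a,b]$ that exhaust the interior of
$\{f>-\infty\}$. For the supremum this uses that $f$ is continuous on
$\{f>-\infty\}$. So it suffices to prove log-concavity for such an interval.

In case (i) this is property (P) with $p=1$. In case (ii) the origin lies
outside $[a,b]$. We use (P) with the three division points $0,a,b$, arranged
in increasing order, and with $x_*=0$.

In case (iii) take the division points $-b,0,b$, and let $L_1,L_2$ be the
maxima over the two halves. The pair $(L_1,L_2)$ is log-concave. It is also
exchangeable, because $f$ is even and the laws of $\mathcal A$ and $B$ are
invariant under reflection. The symmetric log-concave variable $L_2-L_1$
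either vanishes almost surely or has no atom. In both cases $\max(L_1,L_2)$
has the law of $L_2$ conditioned on the half-plane $L_2\ge L_1$, and this law
is log-concave.

It remains to exclude constants. The supremum (\ref{var}) is unbounded above,
since each of its finite terms is. Given $h_0$, the variable
${\rm e}^{h(t,x)}$ has a nonzero first Wiener chaos.
\qed

\medskip
Part (i) includes the KPZ equation with flat, half-flat, wedge-shaped and
concave parabolic data, at every finite time. Part (ii) contains the
half-Brownian profiles. Among their fixed point laws is the squared GOE
Tracy-Widom distribution found in \cite{NS} at the critical position.
Part (iii) with $f=0$ gives the whole one-parameter family of Chhita, Ferrari
and Spohn \cite{CFS}, and for $\sigma=\sqrt2$ the Baik-Rains distribution
\cite{BR}.

The general theory of log-concave densities now applies. The first two claims
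below follow from \cite[Lemmas 5.5 and 5.7]{LV}, and the last from
\cite[Proposition 2]{CS}.

\begin{corollary}
Let $Y$ be one of the real variables in Theorem \ref{monge}, Proposition
\ref{alt} or Theorem \ref{kpz}, and let $\Delta$ be its standard deviation.
Its density is unimodal and bounded by $1/\Delta$. For $u\ge0$,
\begin{equation}
 \Prob\bigl[\,|Y-\E Y|>u\Delta\,\bigr]\le{\rm e}^{1-u}.
\end{equation}
Suppose that a sequence of such variables, centred and scaled, converges in
law to a non-constant limit. Then the convergence holds in total variation
and for all moments, and the densities converge uniformly if the limiting
density is continuous.
\end{corollary}

For instance, for the KPZ equation with $h_0=0$, the variable
$2t^{-1/3}(h(t,0)+t/24)$ converges in law to the GOE Tracy-Widom distribution
as $t\to\infty$ \cite{QS,Vi,Wu}. By the corollary, its density converges
uniformly.

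Three examples show that the assumptions cannot simply be removed.

First, take $r_{21}=a<r_{12}=b<r_{11}=r_{22}=c$, which violates (\ref{M}). Then
\begin{equation}
 \E\,{\rm e}^{-zG(2,2)}
 =\frac{c^2}{(c+z)^2}\,\frac{ab\,(a+b+2z)}{(a+z)(b+z)(a+b+z)} .
\end{equation}
The residues at $z=-a$ and $z=-b$ are both positive. So the density of
$G(2,2)$ at $s$, multiplied by ${\rm e}^{as}$, tends to a positive limit from
above as $s\to\infty$. A log-concave function with a positive limit at
$+\infty$ is nondecreasing. Hence this density is not log-concave.

Second, let $h_0$ be finite at only $n+1$ points. Put $h_0(y)=y^2$ at one of
them and $h_0(y)=y^2-a_n$ at the others. As the points move apart, the values
of the Airy$_2$ process become independent GUE Tracy-Widom variables
$\chi_0,\ldots,\chi_n$ \cite{PS}. Choose for $a_n$ the median of
$\max(\chi_1,\ldots,\chi_n)$. Since $\Prob[\chi_0>s]$ is asymptotic to a
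multiple of $s^{-3/2}{\rm e}^{-4s^{3/2}/3}$, this maximum minus $a_n$ tends
to zero in probability. Thus $\max(\chi_0,0)$ is a limit in law of variables
$\mathfrak h(1,0)$ with deterministic initial data. It has an atom and is
not constant, so some of these variables are not log-concave.

Third, let $f=0$ on $[-1,\ell]$ and $f=-\infty$ elsewhere. As
$\sigma\to\infty$, the variable $\mathfrak h(1,0)/\sigma$ converges in law to
the maximum of $B$ on $[-1,\ell]$. Its distribution function is
$\Theta(s)\Theta(s/\sqrt\ell)$, where $\Theta(s)=\Prob[|B(1)|\le s]$. As
$\ell\to\infty$, its density times $\sqrt\ell$ converges to a multiple of
$(s\Theta(s))'$. This function tends to $1$ from above as $s\to\infty$, so it
is not log-concave. Hence (iii) fails for some concave $f$ that is not even.

Our conditions are sufficient, and we do not claim that they are necessary
in any particular case. We have not settled the KPZ equation with two-sided
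Brownian data, the stationary fixed point away from the origin, or the open
TASEP with a boundary rate below $1$.

In conclusion, log-concavity extends well beyond the random matrix formulas
from which it was first obtained. Rectangle sums are concave functions of
the RSK output, and a path is a concave function of its Pitman coordinates.
The first fact gives log-concave passage times for Monge rates in any ladder.
The second gives log-concave one-point laws for the KPZ equation and the KPZ
fixed point with any concave initial profile.

\end{document}
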